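# Robust Invariance Suffices to Learn Minimax Optimal Average-Cost Output Feedback for Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a robust controller keeps a continuous discrete-time system in a compact set, whatever bounded correction is added to its input. This paper shows that no further stability property is needed to learn a minimax optimal correction. The disturbance may be any bounded stationary ergodic process, or any member of a compact shift-invariant class of sequences. One randomized output feedback law, which knows neither the plant nor the disturbance model, keeps the long-run average cost at or below a value $J^*$ almost surely. Conversely, there is a random initial condition from which no controller, even with full knowledge of the model, has a positive probability of doing better than $J^*$. For incrementally exponentially stable loops with suitable sensor noise, the law is optimal from every initial state. The law trains a linear readout by weighted inverse-model regression. Its memory grows with time, and no convergence rate is claimed.

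## I. INTRODUCTION

Echo State Networks (ESNs) trained as inverse models are an attractive way to control poorly known plants, because only a linear readout has to be fitted [1], [2]. Banderchuk, Coutinho and Camponogara [3] made this approach safe for uncertain polynomial systems with persistent disturbances. They saturate the network output and design a robust feedback that renders an ellipsoid invariant regardless of the network. The resulting reduction of the root mean square (RMS) output is shown by simulation, and online learning is left for future work.

This raises the question of how much can be learned under such a certificate. Inside the invariant set, the loop may be multistable or chaotic. It may have no causal inverse, its state may be unobservable, and it cannot be reset between experiments.

The performance guarantees known to us exclude some of these difficulties.

- Algoet [4] attains the optimal average cost for every stationary ergodic process, but the decisions do not drive a state.
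- Results for nonlinear plants assume contraction and a parametrized policy class [5], or a robust design procedure for each candidate model [6].
- Under partial observation, one assumes a finite connected state space [7] or stability of the nonlinear filter [8]. Near-optimality of finite memory without such hypotheses is known for finite models that are given to the designer [9].
- The closest general results are [10] and [11]. The first competes with finitely many experts, through performance levels that they guarantee uniformly from every history. The second treats countable model classes with a uniform recovery property.

Here we show that continuity and a compact invariant set are enough. Theorem 1 gives a single model-free law with the following property. Suppose that, for each distribution of the initial state, some output feedback achieves long-run cost $\gamma$ with positive probability. That feedback may depend on the plant, the disturbance statistics and the initial distribution, and it may be discontinuous and have infinite memory. Then the model-free law achieves $\gamma$ with probability one. In particular, it matches every long-run RMS guarantee that any correction with the same sensor and authority can give on the invariant set.

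The main step is Lemma 2. It turns these unrelated competitors into one continuous finite-memory policy that works wherever learning has left the state. Its compactness argument is a controlled, partially observed counterpart of the one behind semi-uniform ergodic theorems [12].

Section II formulates the problem, and Section III reduces it to finite-memory policies. Section IV presents the law, the main theorem and its consequences, including the near-optimality of fixed contractive ESNs. Section V revisits the example of [3], and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $|\mathcal A|$ is the cardinality of $\mathcal A$, and $e_a$ is the unit vector indexed by $a$. For probability vectors, $\mathrm{KL}(q\|p)=\sum_a q(a)\ln(q(a)/p(a))$. The past of a two-sided sequence $d$ is $d^-=(d(k))_{k<0}$. "Almost surely" is abbreviated a.s.

## II. PROBLEM STATEMENT

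With the robust feedback already closed, consider

$$z(k+1)=F(z(k),u(k),d(k)),\qquad y(k)=H(z(k)),\tag{1}$$

where $z\in\mathcal Z$ is the state, $u\in\mathcal U\subset\mathbb R^{n_u}$ is the correction, $d\in\mathcal D$ is the disturbance and $y\in\mathcal Y\subset\mathbb R^{n_y}$ is the measurement. We assume the following.

**A1)** $\mathcal Z,\mathcal U,\mathcal D,\mathcal Y$ are compact metric spaces. The maps $F:\mathcal Z\times\mathcal U\times\mathcal D\to\mathcal Z$ and $H:\mathcal Z\to\mathcal Y$ are continuous.

**A2)** The process $(d(k))_{k\in\mathbb Z}$ is stationary and ergodic.

**A3)** Given $d^-$, the state $z(0)$ is independent of $(d(k))_{k\ge0}$.

By A3, an *initial condition* is specified by a conditional distribution $\mu(dz\mid d^-)$ on $\mathcal Z$. Let $\mathcal M$ be the set of all initial conditions. It contains every fixed initial state.

A *controller* is a sequence of Borel maps $u(k)=\kappa_k(y(0),\dots,y(k),\sigma)\in\mathcal U$, where the random seed $\sigma$ is independent of $(z(0),d)$. For a known continuous function $\ell:\mathcal Y\times\mathcal U\to[0,1]$, define

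$$J_N=\frac1N\sum_{k=0}^{N-1}\ell(y(k),u(k)),\qquad J=\limsup_{N\to\infty}J_N .$$

Taking $\ell$ proportional to $\|y\|^2$ gives the RMS criterion. Let $v_N(\mu)$ be the infimum of $\mathbb E_\mu J_N$ over all controllers, and put

$$J^*=\sup_{\mu\in\mathcal M}\ \inf_{N\ge1}\ v_N(\mu).\tag{2}$$

The competitor in (2) knows $F$, $H$, the distribution of $d$ and $\mu$. It also chooses the horizon on which it is judged. We address two problems.

- **Learning problem:** using only $\mathcal U$, $\mathcal Y$ and $\ell$, find a controller with $J\le J^*$ a.s. for every system satisfying A1–A3.
- **Optimality problem:** show that knowledge of the model does not allow a better guarantee.

**Remark 1.** For the plant of [3], let $\mathcal Z$ be the certified ellipsoid $\mathcal R$, and let $F(x,u,d)=f(x,\theta,K(x)x+u,d)$ with $\theta$ the true parameter. Then A1 is the invariance conclusion of [3, Theorem 1].

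**Remark 2.** Other uncertainties are covered by enlarging the state. Bounded sensor noise is a state component reloaded from $d$ at each step. For a deterministic disturbance $w$, let $\mathcal S$ be any class of sequences that contains $w$, is invariant under the left shift, and is compact for pointwise convergence. Include $(w(k),w(k+1),\dots)\in\mathcal S$ in $z(k)$. Magnitude bounds, rate bounds and exosystems with compact state space all define such classes. The law below does not depend on the representation, so its guarantee holds for all of them simultaneously. The sequence $w$ is fixed in advance and does not react to the controller's random draws.

## III. INSTRUMENTAL RESULTS

### A. Initial Conditions and Block Policies

Identify initial conditions that agree for almost every $d^-$. Give $\mathcal M$ the weakest topology in which

$$\mu\mapsto\mathbb E\int\phi(z,d^-)\,\mu(dz\mid d^-)$$

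is continuous for every bounded $\phi$ that is continuous in $z$ and measurable in $d^-$. Since $\mathcal Z$ is a compact metric space, the convex set $\mathcal M$ is compact. This is the compactness theorem for Young measures [13].

We will repeatedly use a **restart property**: under any controller and at any fixed time $t$, the state $z(t)$ is an initial condition in $\mathcal M$ for the shifted disturbance $d(t+\cdot)$. Indeed, $z(t)$ is a function of $z(0)$, $\sigma$ and $d(0),\dots,d(t-1)$. By A3, it is therefore independent of $(d(k))_{k\ge t}$ given $(d(k))_{k<t}$. By A2, the shifted disturbance has the original distribution.

Fix nonempty finite sets $\mathcal A_1\subset\mathcal A_2\subset\cdots$ whose union is dense in $\mathcal U$.

**Definition 1.** A *block policy* of length $T$ consists of one of these sets, $\mathcal A$, and probability vectors $\pi(\cdot\mid y_0,\dots,y_{T-1})$ on $\mathcal A^T$. They must depend continuously on the outputs, and for each $j$ the marginal of $(a_0,\dots,a_j)$ must depend only on $y_0,\dots,y_j$.

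A block policy is executed by drawing its inputs successively from the conditional probabilities. Concatenations and truncations of block policies are block policies. So are convex combinations of block policies of equal length.

Let $y^a$ be the output sequence produced from the state $z$ by the input word $a$ and the disturbance $d$. Averaged over the draws, the cost of $\pi$ is

$$c_\pi(z,d)=\sum_{a\in\mathcal A^T}\pi(a\mid y^a)\,\frac1T\sum_{j=0}^{T-1}\ell(y_j^a,a_j).\tag{3}$$

This is affine in $\pi$ and continuous in $(z,d)$. Using a regular conditional distribution of $d$ given $d^-$, set

$$\bar c_\pi(z,d^-)=\mathbb E[c_\pi(z,d)\mid d^-],\qquad g_\pi(d^-)=\max_{z\in\mathcal Z}\bar c_\pi(z,d^-).$$

By dominated convergence, $\bar c_\pi$ is continuous in $z$. Hence $\mu\mapsto\mathbb E_\mu c_\pi$ is affine and continuous on $\mathcal M$.

**Lemma 1.** For every $\mu$ and $T$, the value $v_T(\mu)$ is the infimum of $\mathbb E_\mu c_\pi$ over block policies of length $T$. The supremum in (2) is attained.

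*Proof.* Take any controller. By Fubini's theorem, its seed can be fixed without increasing $\mathbb E_\mu J_T$. We replace its rules, from the last to the first, by continuous finitely supported probability vectors $p_k(\cdot\mid y_0,\dots,y_k)$.

Suppose that the rules after time $k$ have been replaced. For fixed $(z(0),d)$, the expected total cost is then a bounded continuous function of $u(k)$. By dominated convergence, rounding $\kappa_k$ to a sufficiently fine set $\mathcal A_i$ changes the expected cost arbitrarily little.

Next, approximate the Borel map $e_{\kappa_k}$ by a continuous map, in $L^1$ of the distribution of $(y(0),\dots,y(k))$. Project the approximation onto the probability simplex to obtain $p_k$. That distribution is unaffected by the rules at times $k$ and later, so the cost again changes arbitrarily little.

After $T$ replacements, $\prod_kp_k$ is a block policy. This proves the first claim.

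Consequently, $\mu\mapsto\inf_Tv_T(\mu)$ is an infimum of continuous functions. It is upper semicontinuous and attains its maximum on $\mathcal M$. ∎

### B. One Policy for All Initial Conditions

**Lemma 2.** For every $\gamma>J^*$, there is a block policy $\pi$ with $\mathbb E\,g_\pi<\gamma$.

*Proof.* Choose $\gamma'\in(J^*,\gamma)$. By Lemma 1, every $\mu$ admits a block policy, of some length, with expected cost below $\gamma'$. The same policy works on a neighborhood of $\mu$. By compactness, a finite list of policies serves all of $\mathcal M$. Let $T_0$ be their largest length.

We first make the lengths equal. Given $\mu_0$, apply a listed policy that serves $\mu_0$. By the restart property, the state at its end defines some $\mu_1\in\mathcal M$. Here $\mu_1$ is not conditioned on the measurements. Apply a listed policy that serves $\mu_1$, with fresh draws, and continue in this way.

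The sequence of policies depends only on $\mu_0$. Its concatenation, truncated at time $T$, is a block policy with expected cost at most $\gamma'+T_0/T$. Fix $T$ so that this is below $\gamma$.

A second application of compactness gives policies $\pi^1,\dots,\pi^s$ of length $T$ such that

$$\min_j\mathbb E_\mu c_{\pi^j}<\gamma\qquad\text{for all }\mu\in\mathcal M .$$

Thus the compact convex set $\{(\mathbb E_\mu c_{\pi^j})_{j\le s}:\mu\in\mathcal M\}$ is disjoint from $[\gamma,\infty)^s$. Strict separation gives weights $\lambda_j\ge0$ of sum one such that $\pi=\sum_j\lambda_j\pi^j$ satisfies $\mathbb E_\mu c_\pi<\gamma$ for all $\mu$.

Finally, let $\mu(\cdot\mid d^-)$ be the point mass at a measurable maximizer of $\bar c_\pi(\cdot,d^-)$. Then $\mathbb E g_\pi=\mathbb E_\mu c_\pi<\gamma$. ∎

## IV. CONTROL DESIGN

### A. Online Inverse-Model Learning

The law runs in stages $i=1,2,\dots$. Stage $i$ consists of consecutive blocks of $i$ samples. It uses the inputs $\mathcal A_i$ and a finite-valued Borel quantizer $Q_i:\mathcal Y\to\mathcal Y$ with $\|Q_iy-y\|\le1/i$. The plant is never reset.

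At position $j\in\{0,\dots,i-1\}$ of a block, the controller stores the history of that block,

$$h_j=(Q_iy_0,a_0,\dots,a_{j-1},Q_iy_j).$$

Let $\mathcal H_i$ be the finite set of such histories. The vector $e_{h_j}$ plays the role of a reservoir state. A linear readout $W$ maps it to a probability vector $p_{h_j}=We_{h_j}$ on $\mathcal A_i$, from which the input $a_j$ is drawn. All columns of $W$ are uniform at the start of a stage.

Set

$$\delta_i=\frac1{i^2|\mathcal A_i|},\qquad \eta_i=\frac{\delta_i^{2i}}{2i^2},\qquad K_i=\frac{i\,|\mathcal H_i|\ln|\mathcal A_i|}{\eta_i},$$

and let $\Delta_i$ be the set of probability vectors on $\mathcal A_i$ with all entries at least $\delta_i$. At the end of each block, compute

$$r=1-\frac1i\sum_{j<i}\ell(y_j,a_j),\qquad \rho_j=\prod_{l<j}p_{h_l}(a_l),$$

and update the visited columns by

$$p'_{h_j}=p_{h_j}+\frac{\eta_i r}{\rho_j}\,(e_{a_j}-p_{h_j}),\qquad p_{h_j}\leftarrow\arg\min_{p\in\Delta_i}\mathrm{KL}(p\|p'_{h_j}).\tag{4}$$

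Since $\eta_ir/\rho_j\le1/2$, each $p'_{h_j}$ is a positive probability vector.

Stage $i$ starts at time $t_i$, with $t_1=0$. Choose these times so that $t_{i+1}-t_i$ is a positive multiple of $i$ and

$$t_i\ge i(K_1+\dots+K_i)+(i\delta_i^{-i})^4\qquad(i\ge2).\tag{5}$$

The first part of (4) is a gradient step on $\sum_j(r/2\rho_j)\|e_{a_j}-We_{h_j}\|^2$, with the weights $r/\rho_j$ held fixed. As in inverse-model training, the applied input is regressed on the preceding signals. Weighting by $r$ replaces the evaluation of the inverse model at zero future error.

Reward-weighted updates go back to learning automata [14] and reward-weighted regression [15]. The potential in the next proof is the dilated relative entropy used in games with imperfect information [16].

**Lemma 3.** Fix vectors $q_h\in\Delta_i$ for $h\in\mathcal H_i$. For a block of stage $i$, let $L=\prod_{j<i}q_{h_j}(a_j)/p_{h_j}(a_j)$. Along every trajectory, the sum over the first $n$ blocks of the stage satisfies

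$$\sum i\,r\,(L-1)\le K_i+n .$$

*Proof.* Drop the index $i$ from $\eta_i$ and $\delta_i$. For a history $h$, let $\rho^q(h)\le1$ be the product of the $q$-probabilities of the inputs recorded in $h$. Define

$$\Psi=\sum_{h\in\mathcal H_i}\rho^q(h)\,\mathrm{KL}(q_h\|p_h).$$

Then $\Psi\ge0$, and initially $\Psi\le|\mathcal H_i|\ln|\mathcal A_i|$.

Write $p'_{h_j}(a)=p_{h_j}(a)(1+x_{j,a})$, where

$$x_{j,a}=\frac{\eta r}{\rho_j}\left(\frac{\mathbf 1\{a=a_j\}}{p_{h_j}(a)}-1\right),\qquad |x_{j,a}|\le\eta\delta^{-i}\le\frac12 .$$

By the Pythagorean inequality for relative entropy, the projection in (4) does not increase $\mathrm{KL}(q_{h_j}\|\cdot)$. The histories visited in a block are distinct, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. One block therefore decreases $\Psi$ by at least

$$\sum_{j<i}\rho^q(h_j)\sum_aq_{h_j}(a)\,x_{j,a}-i\eta^2\delta^{-2i}.$$

Put $L_j=\prod_{l<j}q_{h_l}(a_l)/p_{h_l}(a_l)$. The $j$th term of the sum equals $\eta r(L_{j+1}-L_j)$, so the sum telescopes to $\eta r(L-1)$. Also $i\eta^2\delta^{-2i}=\eta/(2i)$. Summing over the blocks and multiplying by $i/\eta$ proves the claim. ∎

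### B. Optimality of the Learning Law

**Theorem 1.** Consider any system (1) satisfying A1–A3.

(a) From every initial condition, the law (4)–(5) achieves $J\le J^*$ a.s.

(b) There is an initial condition $\mu^*\in\mathcal M$ under which every controller satisfies

$$\mathbb EJ_N\ge J^*\ \text{ for all }N,\qquad\text{and}\qquad J\ge J^*\ \text{ a.s.}$$

*Proof of (a).* Fix $\gamma>J^*$. Take the policy $\pi$ of Lemma 2, with length $T$ and input set $\mathcal A$. Write $g(k)$ for $g_\pi$ evaluated at the disturbance before time $k$. Finitely many stages do not affect $J$, so consider only stages $i\ge2$ with $\mathcal A\subset\mathcal A_i$.

*Step 1: a comparison readout.* Consider the following rule on a block of length $i$. Draw an offset uniformly from $\{0,\dots,T-1\}$. Starting at that offset, execute as many complete copies of $\pi$ as fit, feeding them the quantized outputs. Apply a fixed input of $\mathcal A$ at the remaining samples, of which there are at most $2T$.

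Let $\tilde q_h$ be this rule's conditional distribution of the next input given the history $h$, chosen arbitrarily if the rule cannot produce the inputs in $h$. Drawing from $\tilde q$ gives each input word the same probability as the rule does. Define

$$q_h=(1-i^{-2})\,\tilde q_h+i^{-2}\,\mathrm{uniform}(\mathcal A_i)\in\Delta_i .$$

The executions of $q$ and $\tilde q$ can be coupled to agree on the whole block with probability at least $1-1/i$. Their expected total costs thus differ by at most one. By (3) and uniform continuity of $\pi$, quantization changes $c_\pi$ by at most some $\epsilon_i\to0$, uniformly in $(z,d)$.

Number all blocks consecutively. Let $I_m$ be the set of times in block $m$, and let $i$ denote its length. Let $\mathcal F_m$ be generated by $z(0)$ and by the disturbances and draws preceding that block.

Suppose that the comparison rule were used in block $m$, from the state actually reached by the learner. A copy of $\pi$ starting at time $k$ has conditional expected total cost at most $T(g(k)+\epsilon_i)$. This holds because its starting state does not anticipate the disturbance, and $g(k)$ is a maximum over all states. Each $k\in I_m$ starts a copy with probability at most $1/T$, independently of $d$. Therefore

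$$\mathbb E^q\Big[\sum_{k\in I_m}\ell(y(k),u(k))\,\Big|\,\mathcal F_m\Big]\le\mathbb E\Big[\sum_{k\in I_m}g(k)\,\Big|\,\mathcal F_m\Big]+i\epsilon_i+2T+1.\tag{6}$$

*Step 2: change of measure.* Given $\mathcal F_m$ and $d$, the outputs of the block are determined by its input word. The variable $L_m$ of Lemma 3 is the ratio of that word's probabilities under $q$ and under the learner. Hence $\mathbb E[r_mL_m\mid\mathcal F_m]=\mathbb E^q[r_m\mid\mathcal F_m]$. By (6), the variable

$$X_m=i(1-r_mL_m)-\sum_{k\in I_m}g(k)$$

satisfies $\mathbb E[X_m\mid\mathcal F_m]\le i\epsilon_i+2T+1=o(i)$.

Let $s_m\ge m$ be the number of samples up to the end of block $m$. By (5), $|X_m|\le3i\delta_i^{-i}\le3s_m^{1/4}$. Thus $\sum_m\mathbb EX_m^2/s_m^2<\infty$. Martingale convergence and Kronecker's lemma give

$$\limsup_{n\to\infty}\frac1{s_n}\sum_{m\le n}X_m\le0\quad\text{a.s.}\tag{7}$$

*Step 3: the actual cost.* The learner's total cost in block $m$ is

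$$i(1-r_m)=i\,r_m(L_m-1)+X_m+\sum_{k\in I_m}g(k).$$

Sum this identity up to a block $n$ in stage $i$, and divide by $s_n$. By Lemma 3 and (5), the first term contributes at most $1/i+n/s_n$, which tends to zero. The second is controlled by (7). The third converges a.s. to $\mathbb Eg_\pi<\gamma$ by Birkhoff's theorem.

Block lengths are $o(s_n)$, so the bound also holds between block ends. Hence $J\le\gamma$ a.s. Letting $\gamma$ decrease to $J^*$ along a sequence proves (a).

*Proof of (b).* Let $\mu^*$ attain the supremum in (2). Then $v_N(\mu^*)\ge J^*$ for all $N$, which is the first claim.

Suppose that some controller has $J<J^*$ with positive probability under $\mu^*$. Then there are $\epsilon>0$ and $K<\infty$ such that the stopping time

$$\tau=\inf\{N\ge1:\ NJ_N>N(J^*-\epsilon)+K\}$$

is infinite with some probability $\alpha>0$. Construct a new controller that follows this one until time $\tau$ and then starts the learning law with fresh draws.

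On $\{\tau=\infty\}$, the new controller has $J\le J^*-\epsilon$. On $\{\tau=t\}$, it coincides with the controller that always switches at the fixed time $t$. That controller has $J\le J^*$ a.s., by (a) and the restart property. Fatou's lemma now gives

$$\limsup_N\mathbb EJ_N\le\mathbb EJ\le J^*-\alpha\epsilon,$$

which contradicts the first claim. ∎

In particular, if $0\in\mathcal U$, the law retains every long-run cost bound that the robust controller alone guarantees from all initial conditions.

### C. Beyond the Worst Initial Condition

To prove $J^*\le\gamma$, Theorem 1(b) only requires reaching $\gamma$ from $\mu^*$ with positive probability. This makes it possible to identify $J^*$ with more familiar optima. In this subsection, $x(k+1)=f(x(k),u(k),d(k))$ is a loop satisfying A1–A2 on a compact invariant set $\mathcal R\subset\mathbb R^{n_x}$.

**Corollary 1.** Suppose that there are $c>0$ and $\lambda\in(0,1)$ such that any two trajectories in $\mathcal R$ with the same input and disturbance satisfy

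$$\|x(k)-x'(k)\|\le c\lambda^k .\tag{8}$$

Let $y=Cx+n$, where $n$ is bounded, i.i.d. and independent of $d$. Assume that its density $\varphi$ satisfies $\|\varphi(\cdot-b)-\varphi\|_{L^1}\le c'\|b\|$ for all $b$, as uniform noise on a cube does. Then, from every fixed $x(0)\in\mathcal R$, every controller has $J\ge J^*$ a.s. The learning law is therefore a.s. optimal from every initial state.

*Proof.* Use the state $z=(x,n)$ and the disturbance $(d(k),n(k+1))$, which is stationary and ergodic. Suppose that a controller $\kappa$ achieves $J\le\gamma$ from $x_0$ with probability $\alpha>0$. Under $\mu^*$, run $\kappa$ with its first $K\ge1$ measurements replaced by independent uniform samples from $\mathcal Y$. This set has positive volume because the noise has a density.

Let $P_0$ and $P_1$ be the joint distributions of the seed and the sequence fed to $\kappa$ in the two experiments. To compare them, condition on the seed, on $d$, and on the initial state of the second experiment. In both experiments, the input is the same function of the fed sequence. For $k\ge K$, the two conditional distributions of the next fed value are therefore translates of $\varphi$ whose centers differ by at most $\|C\|c\lambda^k$.

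Let $P_2$ generate the first $K$ values as in the first experiment, and the later ones as in the second. The total variation distance between $P_0$ and $P_2$ is at most $c'c\|C\|\lambda^K/(1-\lambda)$, which is below $\alpha$ for large $K$. Moreover, $P_2$ is absolutely continuous with respect to $P_1$, since its first $K$ values have a conditional density on $\mathcal Y^K$.

In both experiments, $J$ is the same function of the seed and the fed sequence. Thus $\{J\le\gamma\}$ has positive probability under $P_2$, and hence under $P_1$. Theorem 1(b) gives $J^*\le\gamma$. ∎

The next result needs no contraction. It uses input-to-state stability (ISS), the property certified in [3].

**Corollary 2.** Let $f$ be $C^1$, with $f(0,0,0)=0$, $0\in\mathcal U$ and $0\in\operatorname{int}\mathcal R$. Assume that:

1. the loop with $u=0$ is ISS on $\mathcal R$;
2. $d$ is i.i.d., with a density bounded away from zero near the origin;
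3. the pair $(\partial_xf,\partial_df)$ at the origin is controllable.

Then the loop with $u=0$ has a unique stationary distribution $\nu$. For any continuous output $y=H(x)$, every controller switched on with $x(0)\sim\nu$ has $J\ge J^*$ a.s. The learning law is therefore a.s. optimal among these controllers.

*Proof.* Set $u=0$. By controllability, the map $(d(0),\dots,d(n_x-1))\mapsto x(n_x)$ has full rank at zero when $x(0)=0$. Apply the inverse function theorem with $x(0)$ as a parameter. For all $x(0)$ in a small ball $\mathcal B$ around the origin, the distribution of $x(n_x)$ then dominates a fixed positive multiple of Lebesgue measure on a fixed ball.

By ISS, a fixed number of sufficiently small disturbances brings all of $\mathcal R$ into $\mathcal B$, and this event has positive probability. Doeblin's condition follows. Hence there is a unique stationary distribution $\nu$, and the distribution of $x(K)$ converges to it in total variation, uniformly in $x(0)$ [17, Ch. 16].

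Suppose that a controller reaches $J\le\gamma$ from $\nu$ with positive probability. Under $\mu^*$, apply $u=0$ for a sufficiently long time and then start that controller. It still reaches $\gamma$ with positive probability, so $J^*\le\gamma$. ∎

When the disturbance has zero entropy, output measurements can replace preview. Define

$$J_{\rm pre}=\inf_{T\ge1}\ \mathbb E\min_{a\in\mathcal U^T}\max_{x(0)\in\mathcal R}\frac1T\sum_{j<T}\ell(y^a_j,a_j).$$

Here the input word is chosen with knowledge of the future disturbance.

**Corollary 3.** If $y=H(x)$ and $d$ has zero Kolmogorov–Sinai entropy, then $J^*\le J_{\rm pre}$. If (8) also holds, then $J_{\rm pre}$ is the limit of the optimal expected finite-horizon costs with known plant, known initial state and full disturbance preview.

*Proof.* Given $\epsilon>0$, choose $T$, a finite set $\mathcal B\subset\mathcal U^T$ and a Borel selection $b(d(0),\dots,d(T-1))\in\mathcal B$ whose expected worst-case cost is below $J_{\rm pre}+\epsilon$. Applying it to successive blocks gives a stationary sequence $b_1,b_2,\dots$ of entropy rate zero.

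The entropy $S_N$ of $(b_1,\dots,b_N)$ is thus $o(N)$. Let $\mathcal E_N$ consist of the words with probability at least $\exp(-\sqrt{N(S_N+1)})$. Then $\ln|\mathcal E_N|=o(N)$, and Markov's inequality shows that $\mathcal E_N$ has probability tending to one.

Run the Exp4 algorithm for $N$ rounds, with arms $\mathcal B$ and with the words of $\mathcal E_N$ as experts. The loss of an arm is its average cost over the block, starting from the current state. Only the loss of the chosen arm is needed. Against any fixed expert, the expected regret is at most $\sqrt{2N|\mathcal B|\ln|\mathcal E_N|}=o(N)$, even when losses depend on earlier choices [18, Theorem 4.2].

Apply this bound conditionally on $(x(0),d)$, with the expert $(b_1,\dots,b_N)$ whenever it lies in $\mathcal E_N$. We obtain $J^*\le v_{NT}(\mu^*)\le J_{\rm pre}+\epsilon+o(1)$.

Finally, subadditivity makes the infimum defining $J_{\rm pre}$ a limit. Under (8), the initial state changes the average cost by $o(1)$, uniformly in the input and disturbance. ∎

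### D. Sufficiency of Contractive ESNs

The reservoir of Section IV-A grows with time. For a given system and accuracy, a fixed network of the kind used in [3] suffices, taken without leak and supplied with random numbers.

**Theorem 2.** Assume A1–A3, and let $\mathcal U$ be convex. For every $\epsilon>0$ there is a finite network, depending on the system,

$$\xi(k+1)=\tanh\big(W_R\xi(k)+W_{\rm in}\upsilon(k)+b\big),\qquad u(k)=\operatorname{proj}_{\mathcal U}\big(W_{\rm out}\xi(k+1)\big),$$

with $\|W_R\|<1$, that achieves $J\le J^*+\epsilon$ a.s. from every initial condition. Here $\upsilon=(y,\zeta_1,\zeta_2)$, and the $\zeta_j(k)$ are independent uniform samples from $[0,1]$.

*Proof.* Take $\pi$ from Lemma 2, with length $T$, input set $\mathcal A$ and $\mathbb Eg_\pi<J^*+\epsilon/3$. After slight mixing with the uniform policy, its conditional probabilities are positive and continuous.

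*A finite-window rule.* Call $k$ a marker if $\zeta_2(k)<\beta$. From each marker, run consecutive copies of $\pi$ until the next marker or for $m$ samples, whichever comes first, where $m$ is a multiple of $T$. Draw each input by comparing $\zeta_1(k)$ with the cumulative conditional probabilities. Use a fixed input at other times.

The selected input is a function $\Phi$ of the last $m$ values of $\upsilon$. The times outside complete copies have density at most $\beta T+(1-\beta)^m$ a.s. Choose $\beta$ and $m$ to make this less than $\epsilon/3$.

*Realization.* Let $\Gamma$ be the compact set of windows in which all comparisons used by $\Phi$ have margin at least $\delta$. On $\Gamma$, the function $\Phi$ is locally constant. We approximate it by a standard universality construction, cf. [19].

The chain $\xi_1(k+1)=\tanh\upsilon(k)$, $\xi_{j+1}(k+1)=\tanh(\xi_j(k)/2)$, together with $\upsilon(k)$, gives a homeomorphic copy $\chi$ of the window. Hence $\Phi$ is uniformly approximable on $\Gamma$ by polynomials in $\chi$.

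A polynomial is a linear combination of powers $(w^\top\chi)^j$. Each power is a limit, as $t\to0$, of rescaled finite differences of $t\mapsto\tanh(b_0+tw^\top\chi)$, where $b_0$ is a point at which no derivative of $\tanh$ vanishes. The number of added neurons does not depend on $t$, so $\|W_R\|\le1/2+O(t)$. This gives a contractive network whose output is within $\delta$ of $\Phi$ on $\Gamma$.

*Cost.* Compare each complete copy with an exact execution of $\pi$ from the same state, using the same $d$ and $\zeta_1$. While the windows lie in $\Gamma$ and the selected symbols agree, uniform continuity bounds the differences in costs and thresholds by some $\omega(\delta)$, which tends to zero with $\delta$.

A discrepancy can begin only if a random sample among the last $m$ fell within $\delta+\omega(\delta)$ of a threshold. At each time, such a sample occurs with conditional probability at most $2(|\mathcal A|+1)(\delta+\omega(\delta))$. By the martingale strong law, these effects add less than $\epsilon/3$ to $J$ when $\delta$ is small.

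An exact copy starting at time $k$ has conditional expected total cost at most $Tg(k)$, with $g(k)$ as in the proof of Theorem 1. The starting times of complete copies are a stationary function of the i.i.d. sequence $\zeta_2$. They are independent of $d$ and have density at most $1/T$. The martingale strong law and Birkhoff's theorem therefore bound the contribution of the exact copies by $\mathbb Eg_\pi$. Adding the three contributions completes the proof. ∎

## V. ILLUSTRATIVE EXAMPLES

**The Van der Pol loop.** Consider the discretized model and robust controller of [3], for any parameter value covered by its certificate. The correction and disturbance enter through their sum, and $\mathcal U=[-1/\sqrt2,1/\sqrt2]$. Only $y=x_1$ is given to the learner, and $\ell$ is proportional to $y^2$. The test disturbance is

$$w(k)=0.25\sqrt2\,\big(\sin\psi(k)+\sin2\psi(k)\big),\qquad\psi(k+1)=\psi(k)+0.1\pmod{2\pi}.$$

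Include $\psi$ in the state. Consider a competitor that guesses $\psi(0)$ uniformly and applies the negative of the corresponding disturbance, which lies in $\mathcal U$. For every $\delta>0$ and every initial condition, it achieves $\sup_k|u(k)+w(k)|\le\delta$ with positive probability. On that event, ISS bounds its cost by a quantity that vanishes with $\delta$.

Theorem 1(b) gives $J^*=0$. By Theorem 1(a), the learning law drives the RMS output to zero a.s., without knowing the parameter, the frequencies or the phase. This is an asymptotic statement, whereas the improvement of about 54% in [3] comes from a finite simulation of the continuous-time plant.

**The worst initial condition cannot be dropped in general.** Let $z=(s,a)\in\{0,1\}\times[-1,1]$ and $\mathcal U=[-1,1]$. The state $(0,a)$ moves to $(1,u)$, and every state $(1,a)$ is fixed. Take $\ell=y=s(1+\theta a)/2$ with $\theta=\pm1$. From $(0,0)$, a controller that knows $\theta$ achieves zero cost. A law that does not know $\theta$ has expected cost at least $1/2$ for one of the two signs.

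**Randomization is necessary.** Let $y(k+1)=\max\{0,1-|u(k)-w(k)|\}$ and $\ell=y$, with $\mathcal U=[-1,1]$ and $w$ an arbitrary sequence in $[-1,1]$. Independent fair choices $u=\pm1$ give $J\le1/2$ a.s., so $J^*\le1/2$. Against a deterministic controller, a sequence with $w(k)=u(k)$ for all $k$ can be computed in advance. It gives $J=1$.

## VI. CONCLUDING REMARKS

A robust controller that makes a compact set invariant for all admissible corrections provides enough stability to learn the minimax optimal average cost. For continuous systems with stationary ergodic or set-bounded disturbances, one model-free output feedback attains this cost. Knowledge of the model cannot improve on it from the worst initial condition, even with positive probability. Under the additional hypotheses of Corollaries 1–3, the same law attains the corresponding stochastic or full-preview optimum.

The construction is not computationally efficient: its readout grows at least exponentially with the block length, and its stages are very long. Between the invariance bound and the long-run average, it gives no control of transients. Useful rates for structured plants, and a comparable training guarantee for a randomly generated reservoir, remain open.
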